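# The slow time scale of random walk Metropolis algorithms for hierarchical models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the random walk Metropolis algorithm explores a hierarchical target with $n$ conditionally i.i.d. components. Bédard obtained a diffusion limit for one such component over order $n$ iterations, conditionally on the mixing component, whose macroscopic motion was left undetermined. We prove that the mixing component moves over order $n^2$ iterations and converges on that scale to a reversible diffusion. The diffusion coefficient is expressed through the Wasserstein information of the conditional density, the gradient of its entropy, and a low-dimensional variational problem. Under a Poincaré inequality, the same diffusion gives the exact total variation profile of the whole chain from warm starts. The optimal proposal standard deviation for the mixing component lies strictly between the orders $n^{-1}$ and $n^{-1/2}$. We also treat the sampler in which the mixing component is integrated out, extending the limits known for two Gaussian families to general conditional densities.

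AMS subject classifications: Primary 60F17; secondary 60J22, 65C40.

Keywords: diffusion limit; Dirichlet form; homogenization; mixing time; optimal scaling; Wasserstein information

## 1. Introduction

A random walk Metropolis (RWM) algorithm is only useful if its proposal variance is well chosen. For a target with $n$ i.i.d. components, the choice is settled in [15]. With variance $\ell^2/n$, each component approaches a Langevin diffusion over order $n$ iterations, and this diffusion is fastest when 23.4% of the candidates are accepted. Extensions to heterogeneous and dependent components are found in [16], [4] and [18].

Bédard [5] studied hierarchical targets, whose components are i.i.d. given a mixing component $\theta$. Theorem 1 of [5] describes the fluctuations of $\theta$ in a window of width $n^{-1/2}$. Theorem 2, the main result, gives a Langevin equation for any other component over order $n$ iterations, conditionally on the current value of $\theta$. The sampler is then tuned by maximizing the speed of that equation. Neither theorem says how $\theta$ travels through its marginal distribution, which the chain must do in order to mix.

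To our knowledge, this slower motion has been identified only for two Gaussian families, both with $\theta$ integrated out. For exchangeable normal targets, heuristics and simulations in [16] showed that the sample mean needs order $n^2$ iterations, and Neal and Roberts [13, Theorem 5.3] state an Ornstein–Uhlenbeck limit on that scale. For scale mixtures of normals, Kamatani [7] obtained a diffusion limit for the squared norm on the same scale; see also [8]. In both cases symmetry supplies an explicit slow statistic. Related work concerns RWM near a linear ridge in fixed dimension [6], and coordinate-wise samplers for hierarchical posteriors [2].

In this paper we obtain the limit on the scale $n^2$ for the sampler of [5], with a general conditional density and any fixed number of mixing components. The limit governs the total variation convergence of the entire chain. Its speed is in general different from the one optimized in [5], and it leads to a different tuning. The same limit theory applies when $\theta$ is integrated out.

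We prove convergence of Dirichlet forms in the manner of Mosco [12], an approach brought to optimal scaling in [19]. We borrow two-scale limits from homogenization ([14], [1]), and the idea of classifying limiting gradients as closed forms from Varadhan's non-gradient method [17]. The new steps are a classification based on equilateral triangles of proposals, and a transport argument that links the microscopic gradient to the gradient in $\theta$.

Section 2 sets out the model, Section 3 states the results, and Section 4 works out examples. Limitations are discussed in Section 5. Proofs are in the appendices.

## 2. Framework

Let $\theta\in\Theta\subset\mathbb R^k$ and $x\in\mathbb R^n$, with $k$ fixed. The target density is
$$\pi_n(\theta,x)=p(\theta)\prod_{i=1}^n f(x_i|\theta).\tag{1}$$
From the state $X=(\theta,x)$, the algorithm proceeds as follows:

1. draw independent standard normal vectors $\zeta\in\mathbb R^k$ and $Z\in\mathbb R^n$;
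2. form the candidate $Y=(\theta',y)$, where $\theta'=\theta+\sigma_n\zeta$ and $y=x+\ell Z/\sqrt n$;
3. move to $Y$ with probability $\alpha_n(X,Y)=1\wedge\{\pi_n(Y)/\pi_n(X)\}$, and otherwise stay at $X$.

We write $q_n(X,Y)$ for the proposal density, $P_n$ for the transition operator, and $X[j]=(\theta[j],x[j])$ for the chain. In [5], $k=1$ and $n$ also counts the mixing component. That convention replaces $\ell$ by a sequence tending to $\ell$, which affects none of our arguments.

### 2.1. Conditions on the target density

Let $\mathbb E_\theta$ denote expectation given $\theta$, and set $u=\partial_x\log f(x|\theta)$ and $s=\nabla_\theta\log f(x|\theta)$.

**(H1)** The set $\Theta$ is open and convex. The density $p$ is positive and continuous on $\Theta$ and zero elsewhere, and $\log f\in C^2(\mathbb R\times\Theta)$.

**(H2)** For each compact $K\subset\Theta$ there are a constant $C_K$ and a function $M_K(x)$ such that, for $x\in\mathbb R$ and $\theta\in K$,
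$$|\partial_xu|\le C_K,\qquad |\partial_xs|^2+\|\nabla_\theta s\|\le M_K(x),\qquad \mathbb E_\theta[M_K^2+u^4+|s|^4]\le C_K.$$

**(H3)** The Fisher information $J=\mathbb E_\theta[ss^\top]$ is nonsingular, and $\mathbb E_\theta|v|^4$ is locally bounded, where
$$v(x,\theta)=-\frac1{f(x|\theta)}\int_{-\infty}^x\nabla_\theta f(t|\theta)\,dt .$$

Conditions (H1) and (H2) are essentially local versions of the assumptions of [5], with a fourth moment for $s$. Condition (H3) is additional. No Bernstein–von Mises assumption is needed.

The vector $v$ is the velocity of the quantiles of $f(\cdot|\theta)$ as $\theta$ varies. Define
$$I=\mathbb E_\theta[u^2],\quad G=\mathbb E_\theta[vv^\top],\quad r=\mathbb E_\theta[uv],\quad v^\perp=v-\frac rI u,\quad G^\perp=G-\frac{rr^\top}I .$$
The matrix $G$ is the Wasserstein information matrix of [10]. When $f(\cdot|\theta)$ has finite entropy, $-r$ is the gradient of that entropy.

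If $g(x,\theta)$ is continuous and $\mathbb E_\theta[g^2]$ is locally bounded, then $\theta\mapsto gf$ is continuous in $L^1(dx)$, by uniform integrability. Hence $\theta\mapsto f(\cdot|\theta)$ is $C^2$ in $L^1(dx)$, and $v,I,J,G,r$ are continuous. Differentiation under the integral and integration by parts give
$$\mathbb E_\theta s=0,\quad \mathbb E_\theta\nabla_\theta s=-J,\quad \mathbb E_\theta\partial_xu=-I,\quad \mathbb E_\theta[\psi'v]=\mathbb E_\theta[\psi s]=\nabla\mathbb E_\theta\psi\tag{2}$$
for $\psi\in C_c^\infty(\mathbb R)$. Also $I>0$, and $G$ is nonsingular because $J$ is.

### 2.2. Scaling of the proposal

We assume that
$$\sqrt n\,\sigma_n\to\kappa\in[0,\infty),\qquad n\sigma_n\to c\in(0,\infty],\tag{3}$$
and read $1/c$ as $0$ when $c=\infty$. This covers three regimes:

- $\kappa>0$ and $c=\infty$, the choice recommended in [5], whose main theorem has $\kappa=\ell$;
- $\kappa=0$ and $c<\infty$, the alternative discussed and rejected in [5];
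- $\kappa=0$ and $c=\infty$, that is, $n^{-1}\ll\sigma_n\ll n^{-1/2}$.

### 2.3. The limiting coefficient

Fix $\theta$, and put $\tau^2=\ell^2I$ and $\Lambda=\kappa^2J$. Take independent variables
$$\xi\sim\mathcal N(0,\Lambda),\qquad \zeta\sim\mathcal N(0,\mathrm{Id}_k),\qquad B\sim\mathcal N(-\tau^2/2,\tau^2),$$
and let
$$\xi'=\xi-\Lambda\zeta,\qquad A=\xi\cdot\zeta-\tfrac12\zeta^\top\Lambda\zeta,\qquad \alpha=1\wedge\exp(A+B).$$
The variables $A$ and $B$ are the limiting contributions of $\theta$ and $x$ to the log acceptance ratio. With $\Phi$ and $\phi$ the standard normal distribution function and density, define
$$a(\theta)=\mathbb E_\theta\alpha=2\,\mathbb E\,\Phi\Big(-\tfrac12\sqrt{\tau^2+\zeta^\top\Lambda\zeta}\Big),\qquad e(\theta)=\inf_{\chi\in C_c(\mathbb R^k)}\mathbb E_\theta\big[\{B+\chi(\xi')-\chi(\xi)\}^2\alpha\big].\tag{4}$$
For $k=1$ and $\kappa=\ell$, the function $\ell^2a$ is the speed in Theorem 2 of [5]. The formula for $e$ is a variational formula of Kipnis–Varadhan type [9]. When $\kappa=0$, the two quantities equal
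$$a_0(\tau)=2\Phi(-\tfrac\tau2),\qquad e_0(\tau)=2\tau^2\big\{(1+\tfrac{\tau^2}4)\Phi(-\tfrac\tau2)-\tfrac\tau2\phi(\tfrac\tau2)\big\}.$$
The function $e_0$ already appears in [7] and [8].

The diffusion matrix $D(\theta)$ is defined by
$$D^{-1}=\frac{\mathrm{Id}_k}{c^2a}+\frac{G^\perp}{\ell^2a}+\frac{rr^\top}{e}.\tag{5}$$
We write $D_*$ for its value when $\kappa=0$ and $c=\infty$.

By Proposition C.1, $D$ and $D^{-1}$ are measurable and locally bounded. Therefore
$$\mathcal E(h)=\frac12\int_\Theta\nabla h^\top D\,\nabla h\;p\,d\theta,\qquad \mathcal D=\{h\in L^2(p)\cap H^1_{\rm loc}(\Theta):\mathcal E(h)<\infty\}$$
is a Dirichlet form. Let $T_t$ be its semigroup. For $k=1$ and smooth $p$ and $D$, this is the semigroup of
$$d\vartheta(t)=\frac{(pD)'}{2p}(\vartheta(t))\,dt+D^{1/2}(\vartheta(t))\,dW(t),$$
reflected at any endpoint that it can reach, where $W$ is a Brownian motion.

Let $\mathcal C$ be the set of smooth functions on $\Theta$ whose gradient has compact support. Our last condition fixes the boundary behaviour.

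**(H4)** $\mathcal C$ is dense in $\mathcal D$ for the norm $\{\mathcal E(h)+\|h\|^2_{L^2(p)}\}^{1/2}$.

This condition always holds when $k=1$. For $k\ge2$ it holds, for example, if $\Theta=\mathbb R^k$ and $\int\|G^{-1}\|p<\infty$ (Proposition C.1).

## 3. Asymptotics of the RWM algorithm over $n^2$ iterations

We regard $L^2(p)$ as a subspace of $L^2(\pi_n)$, with common norm $\|\cdot\|$, and write $\Pi F=\mathbb E_\theta F$. Let $\bar\Theta$ be $\Theta$ with its two endpoints added if $k=1$, and its one-point compactification if $k\ge2$.

**Theorem 1.** *Assume (H1)–(H4) and (3).*

*(i) If $g\in L^2(p)$ and $j_n/n^2\to t>0$, then $\|P_n^{j_n}g-T_tg\|\to0$.*

*(ii) Let $X[0]$ have density $\rho(\theta)\pi_n$, where $\rho\ge0$ and $\int\rho p=1$. Then*
$$\{\theta[\lfloor n^2t\rfloor];t\ge0\}\Rightarrow\{\vartheta(t);t\ge0\}$$
*in the Skorokhod topology on $\bar\Theta$-valued paths. The limit is the continuous Markov process with semigroup $T_t$ and initial density $\rho p$.*

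*Proof.* See Appendix A.1. □

Since the limit is continuous, $\theta$ is asymptotically constant over any $o(n^2)$ iterations. In particular, the process $W_1(t)$ on which Theorem 2 of [5] conditions equals $W_1(0)$ for all $t$.

The three terms of (5) add like resistances in series. The first is the cost of moving $\theta$ itself. The second is the cost of the part of the transport of $x$ that leaves its log density unchanged. The third is the cost of changing that log density, which the accept-reject step hinders. Proposition C.1 shows that $D\preceq\ell^2a\,G^{-1}$, with equality exactly when $c=\infty$ and $r=0$.

The next theorem shows that no other feature of the chain is slower. For $L>1$, define the warm-start distances
$$d_{n,L}(j)=\sup_{\pi'\le L\pi_n}\|\pi'P_n^j-\pi_n\|_{\rm TV},\qquad d_L(t)=\sup_{0\le\rho\le L,\ \int\rho p=1}\tfrac12\|T_t\rho-1\|_{L^1(p)},$$
where $\pi'$ ranges over probability measures on $\Theta\times\mathbb R^n$.

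**Theorem 2.** *In the setting of Theorem 1, suppose that each $f(\cdot|\theta)$ satisfies a Poincaré inequality. If $j_n/n^2\to t>0$, then*
$$\sup_{|F|\le1}\|P_n^{j_n}F-T_t\Pi F\|\to0,\qquad d_{n,L}(j_n)\to d_L(t).$$
*Moreover, $d_L(t)>0$ for every $t$, and $d_L(t)\to0$ as $t\to\infty$.*

*Proof.* See Appendix A.2. □

For every sufficiently small fixed accuracy, the warm-start mixing time is thus of exact order $n^2$.

We finally consider the *collapsed sampler*. It makes a RWM step for $x$ with proposal $\mathcal N(x,\ell^2\mathrm{Id}_n/n)$ and target $\pi_n^\circ(x)=\int\pi_n(\theta,x)\,d\theta$. It then draws $\theta$ from its conditional distribution given $x$; this draw has no effect on the path of $x$.

**Theorem 3.** *Assume (H1)–(H3). Suppose that weak convergence of $f(\cdot|\theta_j)$ to $f(\cdot|\theta)$ implies $\theta_j\to\theta$, and that $C_c^\infty(\Theta)$ is dense in $\mathcal D$ for $D=D_*$. Then Theorems 1 and 2 hold for the collapsed sampler, with $D=D_*$ and with $\bar\Theta$ the one-point compactification.*

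*Proof.* See Appendix A.3. □

### 3.1. Optimal tuning

Increasing $D$ increases $\mathcal E$. It can therefore only raise the spectral gap of the limiting diffusion and lower its asymptotic variances.

**Corollary 4.** *(i) For every $\ell$ and $\theta$, the matrix $D_*-D$ is positive definite unless $\kappa=0$ and $c=\infty$. The optimal sequences in (3) are therefore exactly those with $n^{-1}\ll\sigma_n\ll n^{-1/2}$.*

*(ii) Let $k=1$ and $\omega=r^2/(IG)\in[0,1]$. Then*
$$D_*=\frac1{IG}\left\{\frac{1-\omega}{\tau^2a_0(\tau)}+\frac{\omega}{e_0(\tau)}\right\}^{-1}.$$
*For each $\theta$, a unique $\ell$ maximizes $D_*(\theta)$. The corresponding local acceptance rate depends only on $\omega$. It lies between its values at $\omega=0$ and $\omega=1$, which are $0.234$ and $0.355$ to three decimals.*

*Proof.* See Appendix A.4. □

The loss from taking $\sigma_n$ of order $1/n$, anticipated in [5], is the first term of (5). The order $n^{-1/2}$ also causes a loss, for every target: it lowers the acceptance rate, while much smaller steps already let $\theta$ keep up with $x$. A choice such as $\sigma_n=n^{-3/4}$ attains the speed of the collapsed sampler without any integration.

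## 4. Examples

The models below satisfy the hypotheses of all three theorems.

### 4.1. Normal-normal model

Let $\theta\sim\mathcal N(0,1)$ and $x_i|\theta\sim\mathcal N(\theta,1)$. Here $v=I=J=G=1$ and $r=0$, so $D=a/(c^{-2}+\ell^{-2})$. The limit is an Ornstein–Uhlenbeck process, and the autocorrelation of $\theta$ at lag $\lfloor n^2t\rfloor$ tends to $\exp(-Dt/2)$.

When $c=\infty$, $D$ coincides with the speed used in [5], from which the two middle rows below are derived.

| $\sigma_n$ | optimal $\ell^2$ | acceptance rate | $D$ |
|---|---|---|---|
| $\ell/n$ | 5.67 | 0.234 | 0.66 |
| $\ell/\sqrt n$ | 4.00 | 0.205 | 0.82 |
| $\ell/\sqrt{2n}$ | 4.4 | 0.221 | 0.97 |
| $n^{-3/4}$ | 5.67 | 0.234 | 1.33 |

The last choice is asymptotically about 1.6 times as fast as the best homogeneous proposal. For this model, Theorem 3 recovers the full-update limit of [13, Theorem 5.3].

### 4.2. Gamma-normal and logistic scale models

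Let $\theta$ have a gamma distribution and $x_i|\theta\sim\mathcal N(0,1/\theta)$. This model is simulated in [5] but falls outside the assumptions made there. Condition (H2) holds with $M_K(x)=x^2+\text{const}$, and
$$v=-\frac x{2\theta},\qquad I=\theta,\qquad r=\frac1{2\theta},\qquad G^\perp=0 .$$
For $c=\infty$ we get $D=4\theta^2e(\theta)$. Mixing is thus governed by $e$, and the speed $\ell^2a$ does not appear. Theorem 3 gives the coefficient $4\theta^2e_0(\ell\sqrt\theta)$, which is the radial limit of [7] written in the variable $\theta$.

If instead $x_i/\theta$ is standard logistic, then $v=x/\theta$, $I=1/(3\theta^2)$, $G=\pi^2/3$ and $r=-1/\theta$. Hence $\omega=9/\pi^2$, and both terms in Corollary 4(ii) contribute.

## 5. Discussion

The RWM algorithm on (1) has three time scales. The scales $1$ and $n$ are described in [5]. The scale $n^2$, described here, determines the mixing time.

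Our results are limits without rates. They concern warm starts, or starts in conditional equilibrium, and give no lower bound on the spectral gap of $P_n$, which depends on the tails of the target. As in [5], the marginal density $p$ does not depend on $n$. Posteriors in which $\theta$ concentrates as $n$ grows are not covered.

## A. Appendix: Proofs of theorems

Let $\mathbb P_n$ be the law of $(X,Y)$ when $X\sim\pi_n$ and $Y$ is the candidate, and let $Q_n=\alpha_n\mathbb P_n$. The measure $Q_n$ is symmetric, and both its marginals are at most $\pi_n$. Put
$$\nabla_nF(X,Y)=n\{F(Y)-F(X)\},\qquad \mathcal A_n=n^2(1-P_n),\qquad \mathcal E_n(F)=\langle F,\mathcal A_nF\rangle=\tfrac12Q_n[(\nabla_nF)^2].$$
Write $T_t=\exp(-t\mathcal A)$. Constants $C$ never depend on $n$, and depend on the cutoff level $R$ only when written $C_R$. Estimates are for large $n$. All the lemmas also hold along subsequences.

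### A.1. Proof of Theorem 1

*Resolvents.* Let $g$ be a function of $\theta$ with $|g|\le1$. The function $F_n=(1+\mathcal A_n)^{-1}g$ minimizes
$$\mathcal J_n(F)=\mathcal E_n(F)+\|F\|^2-2\langle F,g\rangle,$$
and $h=(1+\mathcal A)^{-1}g$ minimizes the analogous functional $\mathcal J$. We have $|F_n|\le1$ and $\mathcal E_n(F_n)\le1$. Lemma B.3 and $\|F_n\|\ge\|\Pi F_n\|$ give $\liminf\mathcal J_n(F_n)\ge\mathcal J(h)$. Lemma B.1(a) gives $\tilde F_n$ with $\|\tilde F_n-h\|\to0$ and $\limsup\mathcal J_n(\tilde F_n)\le\mathcal J(h)$. Since
$$\|\tilde F_n-F_n\|^2\le\mathcal J_n(\tilde F_n)-\mathcal J_n(F_n),$$
it follows that $\|F_n-h\|\to0$. Resolvents are contractions, so this convergence extends to all $g\in L^2(p)$ and to all powers of the resolvent.

*Semigroups.* On $[0,\infty)$, $\exp(-t\lambda)$ is a uniform limit of polynomials in $1/(1+\lambda)$. Hence $\|\exp(-t\mathcal A_n)g-T_tg\|\to0$.

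The operator $P_n$ is nonnegative definite (see [3]), because $q_n$ is a positive definite kernel and
$$\pi_n(X)\wedge\pi_n(Y)=\int_0^\infty\mathbb 1\{\pi_n(X)>b\}\mathbb 1\{\pi_n(Y)>b\}\,db.$$
The spectrum of $\mathcal A_n$ thus lies in $[0,n^2]$, where $(1-\lambda/n^2)^{j_n}-\exp(-t\lambda)\to0$ uniformly. This proves (i). By the Markov property and induction, the finite-dimensional distributions in (ii) converge for bounded $\rho$. Approximation in $L^1(p)$ covers all $\rho$.

*Tightness.* The law of the path has density $\rho(\theta[0])$ with respect to the stationary law, and these densities are uniformly integrable. We may therefore assume stationarity.

Take $h\in\mathcal C$, and let $F=F_n$ be given by Lemma B.1(b). Following [11], set $d_j^\pm=F(X[j\pm1])-P_nF(X[j])$. By reversibility, these are forward and backward martingale differences, of $L^4$ norm at most $C/n$. Also,
$$\sum_{i=1}^j(d_i^+-d_i^-)=F(X[j+1])+F(X[j])-F(X[1])-F(X[0]).$$
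Burkholder's inequality gives $\mathbb E|F(X[j])-F(X[0])|^4\le C(j/n^2)^2$. By Kolmogorov's criterion, $F(X[\lfloor n^2\cdot\rfloor])$ is tight with continuous limit points.

The same holds for $h(\theta[\lfloor n^2\cdot\rfloor])$. Indeed, the $L^6$ bound in Lemma B.1(b) and a union bound show that $\max_{j\le n^2t}|F(X[j])-h(\theta[j])|\to0$ in probability. Countably many functions of $\mathcal C$ extend continuously to the compact space $\bar\Theta$ and separate its points. This proves (ii). □

### A.2. Proof of Theorem 2

Take any $F_n$ with $|F_n|\le1$, and put $U_n=P_n^{j_n}F_n$. The spectral theorem gives $\mathcal E_n(U_n)\le n^2/(2j_n)$. By Lemmas B.3 and B.4, $\{\Pi U_n\}$ is relatively compact in $L^2(p)$ and $\|U_n-\Pi U_n\|\to0$.

The set $\{T_tg:|g|\le1\}$ is also relatively compact, by Rellich's theorem, because it is bounded in $L^\infty$ and in $H^1_{\rm loc}$. For $g\in L^2(p)$, Theorem 1(i) gives
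$$\langle\Pi U_n-T_t\Pi F_n,g\rangle=\langle F_n,P_n^{j_n}g-T_tg\rangle\to0 .$$
A relatively compact sequence that tends weakly to zero tends to zero in norm. This proves the first claim.

If $\pi'=\rho\pi_n$, then $\|\pi'P_n^j-\pi_n\|_{\rm TV}=\frac12\|P_n^j\rho-1\|_{L^1(\pi_n)}$. As $\rho$ ranges over densities bounded by $L$, so does $\Pi\rho$. Hence $d_{n,L}(j_n)\to d_L(t)$.

Since $T_t$ is injective, $d_L(t)>0$. Only constants have zero energy, so $T_t\rho\to1$ in $L^2(p)$. The convergence is uniform on the relatively compact set of functions $T_1\rho$, and so $d_L(t)\to0$. □

### A.3. Proof of Theorem 3

The collapsed operator is $P_n^\circ\Pi^\circ$, where $P_n^\circ$ is the RWM operator for $\pi_n^\circ$ and $\Pi^\circ=\mathbb E[\,\cdot\,|x]$. It is self-adjoint and nonnegative definite. Appendices A.1 and A.2 therefore apply once the conclusions of Lemmas B.1, B.3 and B.4 are established for it, with $C_c^\infty(\Theta)$ in place of $\mathcal C$. Its rescaled Dirichlet form is
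$$\mathcal E_n^\circ(\Pi^\circ F)+n^2\|F-\Pi^\circ F\|^2,$$
where $\mathcal E_n^\circ$ is the form of $P_n^\circ$.

Let $\mathcal E_n$ correspond to $\sigma_n=n^{-3/4}$. The integral of $\{\pi_n(X)\wedge\pi_n(Y)\}q_n(X,Y)$ over $\theta,\theta'$ is at most $\pi_n^\circ(x)\wedge\pi_n^\circ(y)$ times the proposal density of $y$. Thus $\mathcal E_n\le\mathcal E_n^\circ$ on functions of $x$. Applying Lemmas B.3 and B.4 to $\Pi^\circ F_n$ gives their collapsed versions.

For Lemma B.1, take $h\in C_c^\infty(\Theta)$ and use the notation of its proof, with $\kappa=0$ and $c=\infty$. Given a compact $K$, we can add components to $\psi$, with zero coefficients, so that for some $\epsilon>0$
$$|\mu(\theta)-\mu(\theta')|\ge\epsilon(|\theta-\theta'|\wedge1),\qquad \theta\in K,\ \theta'\in\Theta.\tag{A.1}$$
To see this, take a sequence in $C_c^\infty(\mathbb R)$ that is dense in $C_0(\mathbb R)$. Suppose that (A.1) fails at $(\theta_d,\theta_d')$ for its first $d$ members and $\epsilon=1/d$. Along a subsequence $\theta_d\to\theta$, and the identifiability assumption forces $\theta_d'\to\theta$. A limiting direction $\delta$ of $\theta'_d-\theta_d$ then satisfies $\delta\cdot s(\cdot,\theta)=0$, contradicting (H3).

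Let $\theta^*$ be an independent copy of $\theta$ given $x$. Then $\sqrt n|\mu(\theta)-\mu(\theta^*)|\le|\eta_n(\theta,x)|+|\eta_n(\theta^*,x)|$. By (A.1), $\theta^*-\theta\to0$ in probability, and $F_n=\Pi^\circ F_n^0$ satisfies $\|F_n-h\|_{L^6}\le C/\sqrt n$.

Put $R_n(\theta)=\prod_if(y_i|\theta)/f(x_i|\theta)$. The proof of Proposition C.2(b), with $\zeta=0$, gives $\log R_n(\theta)=b_u+o_P(1)$. By (H2), replacing $\theta$ by $\theta^*$ changes $b_u$ by $o_P(1)$. The variables $R_n(\theta)$ are uniformly integrable, since they and their limit $\exp B$ have mean one. Therefore $\mathbb E|R_n(\theta)-R_n(\theta^*)|\to0$, and hence
$$\mathbb E|R_n(\theta)-\bar R_n|\to0,\qquad \bar R_n=\mathbb E[R_n(\theta^*)|x,y]=\pi_n^\circ(y)/\pi_n^\circ(x).$$
So the acceptance probability is $1\wedge\exp(b_u)+o_P(1)$. Also, the conditional laws of $\theta$ given $y$ and given $x$ have density ratio $R_n/\bar R_n$, so their total variation distance is $o_P(1)$.

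Given an accepted pair $(x,y)$, draw $(\theta,\theta')$ from a maximal coupling of the conditional laws given $x$ and given $y$. Then $n\{F_n(y)-F_n(x)\}$ is the conditional mean of $\nabla_nF_n^0(X,Y)$. By (B.3) and (A.1), with $K$ containing the supports of $h$ and $\lambda$,
$$|\nabla_nF_n^0|\le C\Big(1+|\eta_n(X)|+|\eta_n(Y)|+\Big|\sum_i\{\psi(y_i)-\psi(x_i)\}\Big|\Big)^2 .$$
This is bounded in $L^4$. Moreover, $\theta'=\theta$ outside an event of vanishing measure, and then $\nabla_nF_n^0=b_w+o_P(1)$. Jensen's inequality gives the $L^4$ bound of Lemma B.1(b) and $\limsup\mathcal E_n^\circ(F_n)\le\frac12\int\mathsf c\,p$. Part (a) follows as in the proof of that lemma. □

### A.4. Proof of Corollary 4

If $\kappa>0$, Proposition C.1(a) gives $a<a_0$ and $e<e_0$. If $c<\infty$, then $\kappa=0$ and the first term of (5) is positive definite. In both cases $D^{-1}-D_*^{-1}$ is positive definite, which proves (i).

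The formula in (ii) is a rewriting of (5). We have $e_0(\tau)=2\tau^2\mathbb E(Z_1-\tau/2)_+^2$, and convolution preserves log-concavity. Hence $\tau^2a_0$ and $e_0$ are strictly log-concave. Their reciprocals are strictly convex and tend to infinity at $0$ and $\infty$. A convex combination of the reciprocals thus has a unique minimizer, lying between their two minimizers. With $t=\tau/2$, these solve
$$2\Phi(-t)=t\phi(t)\qquad\text{and}\qquad(1+2t^2)\Phi(-t)=2t\phi(t).$$
The roots are $t\approx1.191$ and $t\approx0.925$, at which $2\Phi(-t)$ takes the stated values. □

## B. Appendix: Intermediate results

For a function $w(x,\theta)$, define
$$\xi_n(X)=\sigma_n\sum_is(x_i,\theta),\qquad b_w(X,Y)=\sum_iw(x_i,\theta)(y_i-x_i)-\frac{\ell^2}2\mathbb E_\theta[wu].$$
Set $z_n=(\zeta,b_u,b_{v^\perp})$ and $S_n=(\theta,\xi_n(X),z_n)$.

The limit of $S_n$ is $S=(\theta,\xi,z)$, where $\theta\sim p$ and $z=(\zeta,B,N)$. Given $\theta$, the vector $N\sim\mathcal N(0,\ell^2G^\perp)$ is independent of the variables of Section 2.3. Thus $z$ has a positive Gaussian density on $V_\theta=\mathbb R^k\times\mathbb R\times\operatorname{range}G^\perp$. Let $Q$ be the law of $S$ weighted by $\alpha$. By Proposition C.2, the law of $S_n$ under $Q_n$ converges weakly to $Q$.

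When a compact $K$ is fixed, $M$ denotes the envelope in (H2) for a compact convex neighbourhood of $K$.

**Lemma B.1.** *(a) For $h\in\mathcal D$ there are $F_n$ with $\|F_n-h\|\to0$ and $\limsup\mathcal E_n(F_n)\le\mathcal E(h)$.*

*(b) For $h\in\mathcal C$ there are $F_n$ with $\|F_n-h\|_{L^6(\pi_n)}\le C/\sqrt n$ and, in stationarity, $\|F_n(X[1])-F_n(X[0])\|_{L^4}\le C/n$.*

*Proof.* By (H4) and a diagonal argument, it suffices in (a) to take $h\in\mathcal C$ and to allow an arbitrarily small error in the energy.

*Step 1: a variational problem.* Consider triples $(\nu,w,\chi)$ with $\nu\in C_c(\Theta;\mathbb R^k)$, $\chi\in C_c(\Theta\times\mathbb R^k)$ and $w=\lambda(\theta)\cdot\psi'(x)$. Here $\lambda\in C_c^1(\Theta;\mathbb R^d)$ and $\psi\in C_c^\infty(\mathbb R;\mathbb R^d)$ for some $d$. We require $\nu=0$ if $c=\infty$. Call the triple admissible if
$$\nu/c+\mathbb E_\theta[wv]=\nabla h\quad\text{on }\Theta.\tag{B.1}$$
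With $\beta=\mathbb E_\theta[wu]/I$, its cost is
$$\mathsf c(\theta)=\ell^2a\,\mathbb E_\theta(w-\beta u)^2+\mathbb E_\theta\big[\{\nu\cdot\zeta+\beta B+\chi(\theta,\xi')-\chi(\theta,\xi)\}^2\alpha\big].$$
The cost is continuous and compactly supported in $\theta$, and convex in the triple. We claim that
$$\inf\int\mathsf c\,p\,d\theta\le2\mathcal E(h).\tag{B.2}$$

At a point $\theta_0$, put $\delta=D\nabla h$ and take
$$\nu=\frac{\delta}{ca},\qquad w=\frac{\delta\cdot v^\perp}{\ell^2a}+\frac{\delta\cdot r}{e}\,u .$$
By (5), these satisfy (B.1) at $\theta_0$, and the infimum of their cost over $\chi$ is $\nabla h^\top D\nabla h$.

Derivatives of $C_c^\infty$ functions are dense in $L^2(f(\cdot|\theta_0))$, since a function orthogonal to them is a multiple of $1/f$ and hence zero. We approximate $w$ by such a derivative. By (2) and (H3), there are $\psi_1,\dots,\psi_k\in C_c^\infty$ for which the vectors $\mathbb E_{\theta_0}[\psi_j'v]$ form a basis. Adding a combination of the $\psi_j'$, with $C^1$ coefficients that are small at $\theta_0$, restores (B.1) near $\theta_0$.

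Such local solutions exist near every point, and the zero triple solves (B.1) off the support of $\nabla h$. A partition of unity extends the solution at $\theta_0$ to an admissible triple. The pointwise infimum of admissible costs is therefore at most $\nabla h^\top D\nabla h$.

By continuity and Lindelöf's theorem, a countable family $\mathsf c_1,\mathsf c_2,\dots$ has the same infimum. Combine its first $m$ triples by a smooth partition of unity subordinate to the sets $\{\mathsf c_j<\min_{i\le m}\mathsf c_i+\epsilon\}$. The result is admissible, and by convexity its cost is at most $\min_{i\le m}\mathsf c_i+\epsilon$. Monotone convergence proves (B.2).

*Step 2: a first approximation.* Fix an admissible triple. Put $\mu(\theta)=\mathbb E_\theta\psi$, $\bar\psi(x)=n^{-1}\sum_i\psi(x_i)$, $\eta_n=\sqrt n(\bar\psi-\mu)$ and
$$F_n^0=h(\theta)+\lambda(\theta)\cdot\{\bar\psi(x)-\mu(\theta)\}.$$
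All moments of $\eta_n$ are bounded, so $\|F_n^0-h\|_{L^6}\le C/\sqrt n$. We have the identity
$$\begin{aligned}\nabla_nF_n^0={}&n\big[h(\theta')-h(\theta)-\lambda(\theta)\cdot\{\mu(\theta')-\mu(\theta)\}\big]\\&+n\{\lambda(\theta')-\lambda(\theta)\}\cdot\{\bar\psi(x)-\mu(\theta')\}+\lambda(\theta')\cdot\sum_i\{\psi(y_i)-\psi(x_i)\}.\end{aligned}\tag{B.3}$$
Let dots denote Jacobian matrices. By (2) and (B.1), $\nabla h-\dot\mu^\top\lambda=\nu/c$.

The event $|\theta'-\theta|>\epsilon$ has exponentially small probability, and $|\nabla_nF_n^0|\le Cn$ always. Off this event, for small $\epsilon$, the right side of (B.3) vanishes unless $\theta$ and $\theta'$ lie in a fixed compact set. Taylor's formula and Proposition C.2(c) then show that $\nabla_nF_n^0$ is bounded in $L^4(Q_n)$, which proves (b). They also give
$$\nabla_nF_n^0=\nu\cdot\zeta+b_w+\kappa\zeta^\top\dot\lambda^\top\eta_n+\kappa^2\zeta^\top\big(\tfrac12H-\dot\lambda^\top\dot\mu\big)\zeta+o_P(1),\tag{B.4}$$
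where $H=\nabla^2h-\sum_j\lambda_j\nabla^2\mu_j$. If $\kappa=0$, Proposition C.2 now yields $\mathcal E_n(F_n^0)\to\frac12\int\mathsf c\,p$, and (B.2) proves (a).

*Step 3: the corrector for $\kappa>0$.* Here $\nabla h=\dot\mu^\top\lambda$. Differentiating shows that the symmetric matrix $H$ equals $\dot\lambda^\top\dot\mu$. With $t=(\kappa J)^{-1}\xi$, define
$$\chi_0(\theta,\xi,\eta)=t^\top\dot\lambda^\top\eta-\tfrac12t^\top Ht,\qquad F_n=F_n^0+\frac1n\{\chi(\theta,\xi_n)+\chi_0(\theta,\xi_n,\eta_n)\}.$$
By Proposition C.2, passing from $X$ to $Y$ changes $t$ by $-\kappa\zeta$ and $\eta_n$ by $-\kappa\dot\mu\zeta$, up to $o_P(1)$. It thus changes $\chi_0$ by
$$-\kappa\zeta^\top\dot\lambda^\top\eta_n+\tfrac12\kappa^2\zeta^\top H\zeta+o_P(1),$$
which cancels the two terms involving $\kappa$ in (B.4). Hence
$$\nabla_nF_n=b_w+\chi(\theta,\xi_n-\Lambda\zeta)-\chi(\theta,\xi_n)+o_P(1).$$

The function $\chi_0$ has compact support in $\theta$ and is quadratic in $(\xi,\eta)$. Given $\theta$, the fourth moments of $(\xi_n,\eta_n)$ converge to those of its Gaussian limit, and they are bounded on compact sets. So $\chi_0^2$ is uniformly integrable under $\pi_n$, and $(\nabla_nF_n)^2$ is uniformly integrable under $Q_n$. It follows that $\|F_n-h\|\to0$ and $\mathcal E_n(F_n)\to\frac12\int\mathsf c\,p$. Again (B.2) proves (a). □

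**Lemma B.2.** *Suppose that $\sup_n\mathcal E_n(F_n)<\infty$. Along a subsequence, there is $\Gamma\in L^2(Q)$ with $Q[\Gamma^2]\le2\liminf\mathcal E_n(F_n)$ such that*
$$Q_n[\Psi_n\nabla_nF_n]\to Q[\varphi\Gamma]\tag{B.5}$$
*whenever $\varphi$ is continuous, $\Psi_n-\varphi(S_n)\to0$ in $Q_n$-measure, and $\sup_nQ_n[\Psi_n^4]<\infty$. Moreover, for almost every $\theta$,*
$$\Gamma=\nu\cdot\zeta+\beta B+\lambda\cdot N+\chi(\xi')-\chi(\xi)\quad\text{a.e.},\tag{B.6}$$
*where $\nu,\lambda\in\mathbb R^k$, $\beta\in\mathbb R$ and the Borel function $\chi$ depend on $\theta$. We may take $\nu=0$ if $\kappa>0$, and $\chi=0$ if $\kappa=0$.*

*Proof.* Pass to a subsequence realizing the lower limit. By the Cauchy–Schwarz inequality, the images of the signed measures $(\nabla_nF_n)Q_n$ under $S_n$ are bounded and tight. Any weak limit is a functional on $L^2(Q)$ with squared norm at most $2\lim\mathcal E_n(F_n)$. The Riesz theorem gives $\Gamma$, and (B.5) follows by truncating $\Psi_n$ and $\varphi$.

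*Step 1: triangles.* From $X^0$, generate candidates $X^1$ and $X^2$ whose standardized increments have correlation $1/2$ in each coordinate. Their joint density $t_n(X^0,X^1,X^2)$ is symmetric in all three points, because
$$\tfrac23(z_1^2-z_1z_2+z_2^2)=\tfrac13\{z_1^2+z_2^2+(z_1-z_2)^2\}.$$
Let $\mathbb T_n^i$ have density $\pi_n(X^i)t_n$, and let $\mathbb T_n$ have density $\min_i\pi_n(X^i)\,t_n$. Then $\mathbb T_n$ is symmetric and $\mathbb T_n\le\mathbb T_n^i$. Under $\mathbb T_n^i$, each pair $(X^i,X^j)$ has law $\mathbb P_n$. The expansions of Proposition C.2 thus hold in $\mathbb T_n$-measure on every oriented side.

Let $w\in C_c^\infty(\mathbb R\times\Theta)$, and let $W$ be its primitive in $x$. By Proposition C.2(c),
$$b_w(X^i,X^j)=\sum_l\{W(x_l^j,\theta^0)-W(x_l^i,\theta^0)\}+o(1)$$
in $\mathbb T_n$-measure. Here $\theta^i$ has been replaced by $\theta^0$ by applying the moment bound of that proposition to $W(\cdot,\theta^i)-W(\cdot,\theta^0)$. So $b_w$ is asymptotically antisymmetric and additive around the triangle.

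On compact sets of $\theta$, we have $\mathbb E_\theta(b_w-b_{\tilde w})^2\le C\,\mathbb E_\theta(w-\tilde w)^2$ under $\mathbb P_n$. By approximation, both properties extend to $w=u$ and $w=v^\perp$, and hence to $z_n$.

Let $\Omega_n=(S_n(X^0,X^1),z_n(X^0,X^2))$. Its law under $\mathbb T_n$ converges to a measure $\mathbb T$ on points $\Omega=(\theta,\xi,z,z^*)$. To describe it, let $z$ and $z^*$ be jointly Gaussian given $\theta$, independent of $\xi$, with the same law and with cross-covariance half their covariance. Then $\mathbb T$ is this law weighted by $\alpha\wedge\alpha^*$, where $\alpha^*$ is $\alpha$ evaluated at $z^*$. Given $\theta$, it has a positive density on $\operatorname{range}\Lambda\times V_\theta^2$.

By the additivity just proved, relabelling the triangle as $(X^1,X^2,X^0)$ changes $\Omega_n$ into $\mathsf R\Omega_n+o(1)$, where
$$\mathsf R(\theta,\xi,z,z^*)=(\theta,\xi-\Lambda\zeta,z^*-z,-z).$$
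In particular, the homeomorphism $\mathsf R$ preserves $\mathbb T$.

*Step 2: a functional equation.* Let $\varphi$ be bounded and continuous. Then $\mathbb T_n[\varphi(\Omega_n)\nabla_nF_n(X^0,X^1)]=Q_n[\Psi_n\nabla_nF_n]$, where
$$\Psi_n=\mathbb T_n^0\Big[\varphi(\Omega_n)\,\frac{\alpha_n(X^0,X^1)\wedge\alpha_n(X^0,X^2)}{\alpha_n(X^0,X^1)}\,\Big|\,X^0,X^1\Big].$$
Given $(X^0,X^1)$, the vector $z_n(X^0,X^2)$ is Gaussian with mean $\frac12\{z_n(X^0,X^1)+\mathbb E_\theta z\}$. Its covariance is three quarters of the one in Proposition C.2(a). Hence $\Psi_n$ is bounded and equals $\bar\varphi(S_n)+o_P(1)$, where $\bar\varphi(S)=\mathbb E[\varphi(\Omega)(\alpha\wedge\alpha^*)/\alpha\,|S]$ is continuous. By (B.5),
$$\mathbb T_n[\varphi(\Omega_n)\nabla_nF_n(X^0,X^1)]\to\mathbb T[\varphi\,\Gamma(\theta,\xi,z)].$$

Exchanging $X^1$ and $X^2$ gives the corresponding limit for the side $(X^0,X^2)$. Relabelling cyclically, with test function $\varphi\circ\mathsf R^{-1}$, gives it for $(X^1,X^2)$. Since $\nabla_nF_n$ is exactly additive,
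$$\Gamma(\theta,\xi,z^*)=\Gamma(\theta,\xi,z)+\Gamma(\theta,\xi-\Lambda\zeta,z^*-z)\qquad\mathbb T\text{-a.e.}$$

*Step 3: its solutions.* For almost every fixed $\theta$, the function $\Gamma$ is locally integrable and this equation holds Lebesgue almost everywhere. If $\kappa=0$, then $\xi=0$ and we have Cauchy's equation on $V_\theta$, so $\Gamma$ is linear.

If $\kappa>0$, use coordinates $(\xi,\xi',b)$ with $b=(B,N)$. The equation becomes
$$\Gamma(\xi_0,\xi_2,b_1+b_2)=\Gamma(\xi_0,\xi_1,b_1)+\Gamma(\xi_1,\xi_2,b_2).$$
Applying $\nabla_{b_1}-\nabla_{b_2}$ in the sense of distributions gives $\nabla_b\Gamma(\xi_0,\xi_1,b_1)=\nabla_b\Gamma(\xi_1,\xi_2,b_2)$. Differentiating in $\xi_0$, $b_1$ and $\xi_2$ shows that $\nabla_b\Gamma$ is constant. Thus $\Gamma=\beta B+\lambda\cdot N+g(\xi,\xi')$, where $g(\xi_1,\xi_2)=g(\xi_0,\xi_2)-g(\xi_0,\xi_1)$ almost everywhere. By Fubini's theorem we may take $\chi=g(\xi_0,\cdot)$ for a suitable $\xi_0$. □

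**Lemma B.3.** *Suppose that $|F_n|\le1$ and $\sup_n\mathcal E_n(F_n)<\infty$. Then $\{\Pi F_n\}$ is relatively compact in $L^2(p)$. If $\Pi F_n\to h$, then $h\in\mathcal D$ and $\mathcal E(h)\le\liminf\mathcal E_n(F_n)$.*

*Proof. Step 1: transport.* Fix a compact $K$, and take $\theta\in K$ and $|\delta|\le1$. Let $\tilde X=(\tilde\theta,\tilde x)$, where $\tilde\theta=\theta+\delta/n$ and $\tilde x_i$ has the same quantile under $f(\cdot|\tilde\theta)$ as $x_i$ has under $f(\cdot|\theta)$. The map $X\mapsto\tilde X$ preserves the measure $d\theta\prod_if(x_i|\theta)\,dx$. Denote its inverse by $X\mapsto\hat X=(\hat\theta,\hat x)$.

By the implicit function theorem, for $g\in C^1$,
$$n\{g(\tilde x_i,\tilde\theta)-g(x_i,\theta)\}=\int_0^1\delta\cdot(\nabla_\theta g+v\,\partial_xg)(x_t,\theta_t)\,dt,\tag{B.7}$$
where $\theta_t=\theta+t\delta/n$ and $x_t\sim f(\cdot|\theta_t)$ is the transported point. For $g=x$, $g=\log f$ and $g=s$, the right side is bounded in $L^2$ by (H2) and (H3). For $g=x$ it is bounded in $L^4$. For $g=s$ it has mean zero, so
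$$\mathbb E_\theta\big|n\{\xi_n(\tilde X)-\xi_n(X)\}\big|^2\le Cn\sigma_n^2\le C.\tag{B.8}$$

Let $m:\mathbb R^k\to[0,1]$ be smooth, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Put $m_R(X)=m(\xi_n(X)/R)$ and $h_{n,R}=\Pi(m_RF_n)$. Then $|h_{n,R}-\Pi F_n|\le C/R^2$ on compact sets. Let $\mathcal G$ be the event
$$\frac1n\sum_i\Big\{u^2(x_i,\theta)+M(x_i)+n^2(\tilde x_i-x_i)^2+n\Big|\log\frac{f(\tilde x_i|\tilde\theta)}{f(x_i|\theta)}\Big|\Big\}\le R .$$
For large $R$, Chebyshev's inequality gives $\mathbb P_\theta(\mathcal G^c)\le C/(nR^2)$. With (B.8), this yields
$$\Big|n\{h_{n,R}(\tilde\theta)-h_{n,R}(\theta)\}-\mathbb E_\theta\big[m_R(X)\mathbb 1_{\mathcal G}\,n\{F_n(\tilde X)-F_n(X)\}\big]\Big|\le C/R.\tag{B.9}$$

*Step 2: a common candidate.* For every $Y$,
$$n\{F_n(\tilde X)-F_n(X)\}=\nabla_nF_n(X,Y)-\nabla_nF_n(\tilde X,Y).$$
Average this over $Y$ with density $q_n(X,Y)\alpha_n(X,Y)/a_n(X)$, where $a_n(X)=\mathbb E[\alpha_n|X]$. In the second term, change variables from $X$ to $\tilde X$. For bounded $g(\theta)$ supported in $K$, (B.9) becomes
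$$\Big|\int g\,n\{h_{n,R}(\theta+\delta/n)-h_{n,R}(\theta)\}\,d\theta-Q_n[(\Psi_n-\hat\Psi_n)\nabla_nF_n]\Big|\le\frac{C\|g\|_\infty}R,\tag{B.10}$$
where, with $\mathsf w=m_R\mathbb 1_{\mathcal G}/a_n$,
$$\Psi_n=\frac{g(\theta)}{p(\theta)}\mathsf w(X),\qquad \hat\Psi_n=\frac{g(\hat\theta)}{p(\theta)}\mathsf w(\hat X)\,\frac{q_n(\hat X,Y)\,\alpha_n(\hat X,Y)}{q_n(X,Y)\,\alpha_n(X,Y)}.$$

Proposition C.2(d) and Jensen's inequality give $\mathsf w\le C_R$. If $\hat X\in\mathcal G$, the ratio of acceptance probabilities is at most $1\vee\{\pi_n(X)/\pi_n(\hat X)\}\le C_R$. The ratio of proposal densities has conditional fourth moment $\exp(6d^2)$, where
$$d^2=\frac{|\delta|^2}{n^2\sigma_n^2}+\frac n{\ell^2}|x-\hat x|^2\le C_R.$$
So $\Psi_n$ and $\hat\Psi_n$ have $L^4(Q_n)$ norms at most $C_R\|g\|_\infty$.

Taking the supremum over $|g|\le1$ in (B.10) gives $\int_K|h_{n,R}(\theta+\delta/n)-h_{n,R}(\theta)|\,d\theta\le C_R/n$, uniformly in $|\delta|\le1$. By telescoping, a small translation $y$ changes $h_{n,R}$ by at most $C_R(|y|+1/n)$ in $L^1$ of a compact set. The Kolmogorov–Riesz theorem shows that $\{h_{n,R}\}_n$ is relatively compact in $L^1_{\rm loc}$. Letting $R\to\infty$ and using $|F_n|\le1$ proves the first claim.

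*Step 3: the limit of (B.10).* Suppose that $\Pi F_n\to h$. Take $\Gamma$ from Lemma B.2, and let $g\in C_c^\infty(\Theta)$. Put
$$\bar a(\theta,\xi)=\mathbb E[\alpha|\theta,\xi],\qquad\varphi(\theta,\xi)=\frac{g(\theta)m(\xi/R)}{p(\theta)\bar a(\theta,\xi)}.$$
Proposition C.2 gives $\Psi_n=\varphi(S_n)+o_P(1)$. On $\{\hat\theta\in K\}$ the law of $\hat X$ is at most $C\pi_n$. Together with (B.8), this gives $g(\hat\theta)\mathsf w(\hat X)/p(\theta)=\varphi(S_n)+o_P(1)$.

By (B.7) and uniform integrability, $n(x_i-\hat x_i)\to\delta\cdot v$ in $L^2$. Likewise $n\log\{f(x_i|\theta)/f(\hat x_i|\hat\theta)\}\to\delta\cdot(s+uv)$ in $L^1$. The law of large numbers now gives $\log\{\pi_n(X)/\pi_n(\hat X)\}=\delta\cdot r+o_P(1)$ and
$$\log\frac{q_n(\hat X,Y)}{q_n(X,Y)}=-\frac{\delta\cdot\zeta}c-\frac{|\delta|^2}{2c^2}-\frac{\delta}{\ell^2}\cdot\Big\{b_{v^\perp}+\frac rI\Big(b_u+\frac{\tau^2}2\Big)\Big\}-\frac{\delta^\top G\delta}{2\ell^2}+o_P(1).$$
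Set $z_\delta=(\delta/c,\ \delta\cdot r,\ G^\perp\delta)\in V_\theta$. The limit of the last display is the log ratio of the Gaussian densities at $z+z_\delta$ and at $z$. The limit of $\alpha_n(\hat X,Y)$ is $\alpha$ evaluated at $z+z_\delta$, because either $c=\infty$ or $A=0$.

By (B.5), a translation in $z$, and (B.6),
$$Q_n[(\Psi_n-\hat\Psi_n)\nabla_nF_n]\to Q\big[\varphi\,\{\Gamma(\theta,\xi,z)-\Gamma(\theta,\xi,z-z_\delta)\}\big]=\int g\,\mathbb E_\theta[m(\xi/R)]\,\delta\cdot\gamma\,d\theta,\tag{B.11}$$
where $\gamma=\nu/c+\beta r+G^\perp\lambda$. The function $\gamma$ is measurable, since $\delta\cdot\gamma$ equals the difference in braces almost everywhere.

*Step 4: the energy.* Given $\theta$, the vector $N$ is centred and independent of $(\xi,\zeta,B)$. If $\kappa=0$, then $\zeta$ is also independent of $(B,\alpha)$. Proposition C.1(b) therefore gives
$$\mathbb E_\theta[\Gamma^2\alpha]\ge a|\nu|^2+\ell^2a\,\lambda^\top G^\perp\lambda+e\beta^2 .$$
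By (5) and the Cauchy–Schwarz inequality, $(y\cdot\gamma)^2\le(y^\top D^{-1}y)\,\mathbb E_\theta[\Gamma^2\alpha]$ for all $y\in\mathbb R^k$. Taking $y=D\gamma$ and integrating,
$$\int\gamma^\top D\gamma\;p\,d\theta\le Q[\Gamma^2]\le2\liminf\mathcal E_n(F_n).$$
In particular $\gamma\in L^2_{\rm loc}$.

Finally, move the difference quotient in (B.10) onto $g$, use (B.11), and let first $n$ and then $R$ tend to infinity. We obtain $-\int h\,\delta\cdot\nabla g=\int g\,\delta\cdot\gamma$. Hence $\nabla h=\gamma$, which completes the proof. □

**Lemma B.4.** *Under the assumptions of Theorem 2, if $|F_n|\le1$ and $\sup_n\mathcal E_n(F_n)<\infty$, then $\|F_n-\Pi F_n\|\to0$.*

*Proof.* The Poincaré constant of $f(\cdot|\theta)$ is a supremum of continuous functions of $\theta$, so it is lower semicontinuous. It is thus bounded on compact sets $K$ of $p$-measure arbitrarily close to one. Fix such a $K$. By tensorization, the same bound holds for the conditional law of $x$.

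For $\theta\in K$, set
$$\bar F_n(X)=\mathbb E\big[F_n(Y)\,\big|\,X,|\zeta|\le1\big],\qquad U_n(X)=\mathbb E\big[\{F_n(Y)-F_n(X)\}^2\,\big|\,X,|\zeta|\le1\big].$$
Then $(\bar F_n-F_n)^2\le U_n$. Differentiating the Gaussian density and using Bessel's inequality gives $|\nabla_x\bar F_n|^2\le nU_n/\ell^2$.

Let $E$ be the event in Proposition C.2(d). By Hölder's inequality,
$$\mathbb E\big[\{F_n(Y)-F_n(X)\}^2\mathbb 1_E\big]\le C\{n^{-2}\mathcal E_n(F_n)\}^{3/4}\,\mathbb E[\alpha_n^{-3}\mathbb 1_E]^{1/4}\le C_Rn^{-3/2}.$$
For $\theta\in K$ and large $R$, the event $n^{-1}\sum_i(u^2+M)(x_i,\theta)>R$ has probability at most $C/(nR^2)$. With $m_R$ as in Lemma B.3, it follows that
$$\mathbb E[\mathbb 1_Km_R^2U_n]\le C_Rn^{-3/2}+C/(nR^2).$$
Also $|\nabla_xm_R|^2\le CR^{-2}\sigma_n^2\sum_iM(x_i)$. Hence both $\mathbb E[\mathbb 1_K|\nabla_x(m_R\bar F_n)|^2]$ and $\mathbb E[\mathbb 1_K(F_n-m_R\bar F_n)^2]$ are at most $C/R^2+o(1)$.

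The Poincaré inequality, applied to $m_R\bar F_n$, gives $\limsup\mathbb E[\mathbb 1_K\operatorname{Var}(F_n|\theta)]\le C/R^2$. Let $R\to\infty$ and then enlarge $K$. □

## C. Appendix: Elementary estimates

**Proposition C.1.** *(a) The function $e$ is upper semicontinuous, and $\mathbb E_\theta[1\wedge\exp A]\,e_0\le e\le e_0$. If $\kappa>0$, then $a<a_0$ and $e<e_0$.*

*(b) The infimum in (4) is unchanged if $\chi$ ranges over all Borel functions.*

*(c) We have $e<\tau^2a$. Hence $D\preceq\ell^2aG^{-1}$, with equality exactly when $c=\infty$ and $r=0$.*

*(d) Condition (H4) holds if $k=1$. For any $k$, $C_c^\infty(\Theta)$ is dense in $\mathcal D$ if there are $\rho_j\in C_c^\infty(\Theta)$ with $0\le\rho_j\le1$, $\rho_j\to1$ pointwise and $\mathcal E(\rho_j)\to0$.*

*Proof.* The map $(\xi,\zeta,B)\mapsto(\xi',-\zeta,-B)$ multiplies the Gaussian density by $\exp(A+B)$ and changes the sign of $A+B$. It therefore preserves the law weighted by $\alpha$. In particular $\mathbb E_\theta[B\alpha]=0$, and likewise $\mathbb E_\theta[B(1\wedge\exp B)]=0$.

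(a) The function $e$ is an infimum of continuous functions. For the lower bound, use $\alpha\ge(1\wedge\exp A)(1\wedge\exp B)$ and integrate over $B$ first. For the upper bounds, take $\chi=0$. Since $\mathbb E_\theta\exp A=1$, Jensen's inequality gives $\mathbb E_\theta[\alpha|B]\le1\wedge\exp B$. The inequality is strict if $\kappa>0$, as $A$ then has full support.

(b) By the invariance above, $\mathbb E_\theta[\{\chi(\xi')-\chi(\xi)\}^2\alpha]\le4\,\mathbb E_\theta\chi(\xi)^2$. This allows all bounded Borel $\chi$. Truncating $\chi$ does not increase $|\chi(\xi')-\chi(\xi)|$, so dominated convergence covers the rest.

(c) Put $t=\frac12(\tau^2+\zeta^\top\Lambda\zeta)^{1/2}$. Given $\zeta$, the sum $A+B$ is $\mathcal N(-2t^2,4t^2)$. Two Gaussian integrations by parts give
$$\mathbb E_\theta[B^2\alpha|\zeta]=\tau^2\,\mathbb E_\theta[\alpha|\zeta]-\frac{\tau^4}2\Big\{\frac{\phi(t)}t-\Phi(-t)\Big\}.$$
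The term in braces is positive by Mills' inequality. The statement about $D$ follows from (5).

(d) By truncation it suffices to approximate bounded $h\in\mathcal D$. If $k=1$, replace $h$ by $h((\theta\vee t_1)\wedge t_2)$, let $[t_1,t_2]$ increase to $\Theta$, and mollify. In the second case $\rho_jh\to h$ in $\mathcal D$, and we mollify $\rho_jh$. When $\Theta=\mathbb R^k$ and $\int\|G^{-1}\|p<\infty$, part (c) shows that dilations of a fixed cutoff serve as the $\rho_j$. □

**Proposition C.2.** *The following statements hold under $\mathbb P_n$.*

*(a) Let $w$ be vector-valued with $\mathbb E_\theta|w|^2<\infty$. Given $X$, the vector $b_w$ is Gaussian and independent of $\zeta$, with mean $-\frac{\ell^2}2\mathbb E_\theta[wu]$ and covariance $\ell^2\mathbb E_\theta[ww^\top]+o_P(1)$. Moreover, $S_n\Rightarrow S$.*

*(b) We have*
$$\log\frac{\pi_n(Y)}{\pi_n(X)}=\xi_n(X)\cdot\zeta-\tfrac12\zeta^\top\Lambda\zeta+b_u+o_P(1),\qquad \xi_n(Y)=\xi_n(X)-\Lambda\zeta+o_P(1).$$

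*(c) If $\psi'\in C_c^\infty(\mathbb R)$, where $\psi$ may depend on $\theta$, then $\sum_i\{\psi(y_i)-\psi(x_i)\}=b_{\psi'}+o_P(1)$. For each $q<\infty$, the $L^q$ norm of this sum given $X$ is at most $C_q(\|\psi'\|_\infty+\|\psi''\|_\infty)$.*

*(d) For compact $K$, we have $\mathbb E[\alpha_n^{-3}|X,\zeta]\le C_R$ on the event*
$$\Big\{\theta\in K,\ |\zeta|\le1,\ |\xi_n(X)|\le2R,\ \frac1n\sum_i(u^2+M)(x_i,\theta)\le R\Big\}.$$

*Proof.* We may condition on $\theta$ and $\zeta$. Part (a) follows from the law of large numbers and the central limit theorem. Part (c) follows from Taylor's formula and $\mathbb E_\theta\psi''=-\mathbb E_\theta[\psi'u]$.

For (b), Taylor's formula gives
$$\begin{aligned}\log\frac{\pi_n(Y)}{\pi_n(X)}={}&\log\frac{p(\theta')}{p(\theta)}+\xi_n\cdot\zeta+\sigma_n^2\sum_i\int_0^1(1-t)\,\zeta^\top\nabla_\theta s(x_i,\theta+t\sigma_n\zeta)\,\zeta\,dt\\&+\sum_iu(x_i,\theta')(y_i-x_i)+\frac{\ell^2}n\sum_iZ_i^2\int_0^1(1-t)\,\partial_xu(x_i+t(y_i-x_i),\theta')\,dt.\end{aligned}\tag{C.1}$$
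By dominated convergence, the law of large numbers and (2), the two integral terms tend to $-\frac12\zeta^\top\Lambda\zeta$ and $-\tau^2/2$. Replacing $\theta'$ by $\theta$ in the remaining sum causes a centred error of variance at most $\ell^2\sigma_n^2|\zeta|^2\mathbb E_\theta M\to0$. This proves the first expansion.

In the same way, $\sigma_n\sum_i\{s(x_i,\theta')-s(x_i,\theta)\}\to-\Lambda\zeta$. The rest of $\xi_n(Y)-\xi_n(X)$ is
$$\ell\sqrt n\,\sigma_n\cdot\frac1n\sum_iZ_i\int_0^1\partial_xs(x_i+t(y_i-x_i),\theta')\,dt .$$
Since $|\partial_xu|\le C$, we have $f(x-y|\theta)^2\le\exp(Cy^2)f(x|\theta)f(x-2y|\theta)$. The Cauchy–Schwarz inequality then gives $\mathbb E_\theta M(x+y)\le\exp(Cy^2/2)(\mathbb E_\theta M^2)^{1/2}$. The summands are therefore bounded in $L^2$, and they converge in $L^1$ to the centred variables $Z_i\partial_xs(x_i,\theta)$. Their average tends to zero, which proves the second expansion.

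On the event in (d), the first three terms of (C.1) are bounded by $C_R$. The fourth is centred Gaussian with variance at most $C_R$, and the fifth is at least $-C|Z|^2/n$. Both $\exp(6C|Z|^2/n)$ and the exponential of $-6$ times the fourth term have bounded conditional expectation for large $n$. The Cauchy–Schwarz inequality proves (d). □
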